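# Sample Complexity for Recurrent Networks with Arbitrarily Long Memory

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recurrent network may be viewed as a linear filter in feedback with a static nonlinearity. This paper shows that if the loop gain is bounded away from one, and the input is any stationary process of bounded power, then the sample complexity is polynomial in the size of the network and independent of the input length. No rate of forgetting is assumed, for the network or for the input. For recurrent perceptrons of order $n$ and unit gain, the tight bound is of order $n/\varepsilon^2$. Without stationarity, the length $k$ contributes a term $n\log\log k$, which cannot be removed.

## 1 Introduction

A standard way of classifying a long signal is to pass it through a dynamical system with few states and read off the final output. The system is fitted to labeled examples, and one wants to know how many examples guarantee that a good fit will persist on new data. The answer may depend on the number $n$ of states and on the length $k$ of the signal.

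Dasgupta and Sontag [7] treated the linear case, that of *recurrent perceptrons*. They placed the Vapnik-Chervonenkis dimension between constant multiples of $n\log(k/n)$ and $n\log k$. Koiran and Sontag [12] then showed that nonlinear units in the feedback loop can make this dimension grow linearly with $k$. In neither case does a fixed number of samples suffice for all lengths.

These are worst-case statements, over all weights and all input distributions. In signal processing and control one usually knows that the input is stationary and that the system has bounded gain. We show that hypotheses of this kind remove the dependence on $k$ altogether, even in the presence of nonlinear feedback.

### Filters in Feedback Loops

Our networks satisfy the classical small-gain condition [8]: a signal loses a fixed fraction of its energy on each trip around the loop. The condition does not say how long a trip takes. For example, it holds for

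$$\xi_{t+1}=(I-\Delta)\xi_t+\Delta\tanh(W\xi_t+Ux_t),\qquad \|W\|\le 1-\kappa, \tag{1}$$

for every diagonal $\Delta$ with entries in $(0,1]$. If $\Delta$ is among the trained weights, the class contains networks with arbitrarily long memory. The same is true of the networks with recursive synapses of Back and Tsoi [2], and of deep state-space models.

### Sample Complexity and Memory

Length-independent bounds are usually obtained by limiting this memory. A rate of contraction or exponential decay enters the bounds for linear predictors in [5, 17] and for recurrent networks in [6, 9, 10]. Such bounds deteriorate as $\Delta\to0$ in (1). (Several of these papers learn from one dependent trajectory. We use independent examples, as in [7].)

Spectral filtering [11] needs no decay rate, but it concerns symmetric linear systems and has logarithmic factors in the horizon. The closest result to ours is due to Rácz, Petreczky and Daróczy [21]. Their bound for feedforward cascades of filters and nonlinearities is independent of both $k$ and $n$. It assumes a bound on the total energy of the input, however, and for a stationary input that energy is proportional to $k$.

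We know of no earlier bound that is uniform in both the length and the memory for arbitrary stationary inputs. Our approach combines the maximal ergodic theorem with a partition of the weight space adapted to the spectra of the signals inside the network.

## 2 Definitions and Statements of Main Results

A *signal* is a sequence $u=(u_t)_{t\in\mathbb Z}$ of vectors, and $|\cdot|$ is the Euclidean norm. A *filter* $G(z)=\sum_{j\ge0}c_jz^j$ acts by $(Gu)_t=\sum_jc_ju_{t-j}$. Its *gain* is $\sup_{|z|<1}\|G(z)\|$. It has *order at most $n$* if it has a state-space realization of dimension at most $n$. Logarithms are in base 2, and $C$ denotes an absolute constant which may change between occurrences.

Fix positive integers $n,p,d$, a number $0<\kappa\le1/2$, and a 1-Lipschitz map $\varphi:\mathbb R^p\to\mathbb R^p$ with $\varphi(0)=0$. Let $\mathcal N$ be the set of all real $p\times(p+d)$ filters of order at most $n$ and gain at most $1-\kappa$. Each $G\in\mathcal N$ defines a *network*

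$$w=\varphi\big(G(w,x)\big),$$

with input $x_t\in\mathbb R^d$ and units $w_t\in\mathbb R^p$, where $\varphi$ is applied at each time.

Let $x^{[k]}$ be $x$ with its entries at times $t\le-k$ replaced by zero. Given this input, and $w_t=0$ for $t\le -k$, the equation determines $w$ recursively, because $\|G(0)\|<1$. We put $f_G^k(x)=w_0$ and $f^\infty_G=\lim_k f^k_G$. Lemma 4.3 will show that the limit exists almost surely for our inputs.

The examples $(x,y)$ are drawn independently from an unknown distribution. We call the distribution *stationary of power at most $R^2$* if $x$ is a strictly stationary process with $E|x_0|^2\le R^2$. Nothing is assumed about the label $y$.

A *loss* $\ell(w,y)\ge 0$ is 1-Lipschitz in $w$ and has $E\ell(0,y)<\infty$. The *error* of $f$ is $\mathrm{Err}(f)=E\ell(f(x),y)$. The *sample complexity* $m(\varepsilon)$ of a class is the least sample size at which some learning rule has expected error at most $\inf_f\mathrm{Err}(f)+\varepsilon$ for every admissible distribution.

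For $R\ge1$ and $0<\varepsilon,\delta<1$, write

$$N=n+p+d,\qquad L=n\log\frac{2N}{\kappa}+\log\frac{2R}{\varepsilon},\qquad H=N^2L+\frac{nL^2}{\kappa}.$$

Up to logarithmic factors, $H$ is at most $N^3/\kappa$. The main result is the following.

**Theorem 1** *Let $\ell$ take values in $[0,1]$, and let $1\le k\le\infty$. Draw*

$$\boxed{\,m\ \ge\ \frac{C}{\varepsilon^2}\Big(H+\log\frac1\delta\Big)\,}$$

*examples from any stationary distribution of power at most $R^2$. With probability at least $1-\delta$, the empirical error of $f^k_G$ is within $\varepsilon$ of $\mathrm{Err}(f^k_G)$ for all $G\in\mathcal N$. In particular, $m(\varepsilon)=O(H/\varepsilon^2)$, uniformly in $k$.*

In the linear case we find the exact order. Let $\mathcal P_n$ consist of the real sequences $(c_j)_{j\ge0}$ of gain at most one that are *$n$-recursive*: for some $r_1,\dots,r_n$, one has $c_j=\sum_{i=1}^nr_ic_{j-i}$ for all $j\ge n$. Put $f^k_c(x)=\sum_{j<k}c_jx_{-j}$.

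**Theorem 2** *For stationary distributions of power at most one, and $1\le k\le\infty$, the class $\mathcal P_n$ has the following properties.*

*(a) For every loss, $m(\varepsilon)\le\lceil144\,n/\varepsilon^2\rceil$. If $k$ is finite, this is achieved by minimizing the empirical error over a convex subset of $\mathbb R^k$ described by linear matrix inequalities of size $O(k)$.*

*(b) For the loss $\min\{1,|w-y|\}$, $k\ge n$ and $\varepsilon\le 1/C$, one has $m(\varepsilon)\ge n/(C\varepsilon^2)$.*

*(c) Suppose that $y=\pm1$, $0<\gamma\le1$, and*

$$m\ge\frac C\varepsilon\Big(n\log\frac{2n}{\gamma\varepsilon}+\log\frac1\delta\Big).$$

*With probability at least $1-\delta$, every $c\in\mathcal P_n$ with $yf^k_c(x)\ge\gamma$ on all $m$ examples satisfies $\mathrm{Prob}[yf^k_c(x)\le0]\le\varepsilon$.*

For the hinge or absolute loss, part (a) gives a semidefinite program of size polynomial in $k$ and $m$, whatever $n$ may be. Its solution need not be $n$-recursive. Part (c) replaces the length, in the bound of [7], by the reciprocal of the margin and accuracy.

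The next result measures what stationarity contributes.

**Theorem 3** *Let $4\le k<\infty$, and admit all distributions with $|x_t|\le R$ for every $t$. Then Theorem 1 holds with $H+n\log\log k$ in place of $H$.*

*Conversely, let $p=d=R=1$ and $\kappa=1/2$, let $\varphi$ be the identity, and use the loss $\min\{1,|w-y|\}$. If $\log k\ge Cn^2$ and $\varepsilon\le1/C$, then $m(\varepsilon)\ge n\log\log k/(C\varepsilon^2)$.*

Two changes of scale show the scope of the class $\mathcal N$. First, only the gain around the loop has to be small. Suppose that $w=\varphi(G_{11}w+G_{12}x)$, with output $G_{21}w+G_{22}x$. Let $G_{11}$ have gain at most $1-\kappa$, and the other blocks gain at most $g\ge1$. Treat the output as additional linear units, and multiply $w$ by $a=6g/\kappa$ and $x$ by $a^2$. The activation $a\varphi(\cdot/a)$ is still 1-Lipschitz, and the total gain becomes at most $1-\kappa/2$. Thus $g$ enters only through its logarithm. This covers (1), and biases are handled by a constant input.

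Second, consider a cascade $w^l=\varphi_l(G_lw^{l-1})$ of depth $D$, with $w^0=x$ and gains at most $g\ge1$. Multiplying $w^l$ by $(2g)^{D-l}$ gives a network with $\kappa=1/2$ and replaces $R$ by $(2g)^DR$. The bound is therefore polynomial in the depth, even when the layers are not contractions.

We do not claim that the power of $N$ in Theorem 1 is optimal, and we give no efficient algorithm for nonlinear networks.

Section 3 contains two results on stationary processes. They are used in Section 4 to prove Theorem 1, and in Section 5 to prove Theorem 2. Section 6 treats nonstationary inputs. An Appendix supplies the standard argument behind both lower bounds.

## 3 Two Abstract Results on Stationary Processes

For a stationary process $u$, write $\|u\|=(E|u_0|^2)^{1/2}$. By the spectral theorem, a filter increases this norm by a factor of at most its gain. For a signal $v\ge0$, let

$$(Mv)_t=\sup_{l\ge1}\frac1l\sum_{0\le j<l}v_{t-j}.$$

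If $\alpha_j\ge0$ is nonincreasing, then $\sum_j\alpha_jv_{t-j}\le(\sum_j\alpha_j)(Mv)_t$. The operator $M$ has norm at most 2 on $\ell^2(\mathbb Z)$. For stationary $v$, the maximal ergodic theorem [13] gives $\mathrm{Prob}[(Mv)_0>a]\le Ev_0/a$, as well as

$$\|Mv\|\le2\|v\|,\qquad E\sqrt{(Mv)_0}\le2\sqrt{Ev_0}. \tag{2}$$

For a scalar sequence $c$, let $\Gamma_c=(c_{a+b})_{a,b\ge0}$ be its Hankel matrix. Its operator norm is at most the gain of $c$, and we denote its trace norm by $\|\Gamma_c\|_1$. Let $\mathcal K_n$ be the convex set of complex sequences with gain at most one and $\|\Gamma_c\|_1\le n$. An $n$-recursive sequence has Hankel rank at most $n$, so $\mathcal P_n\subseteq\mathcal K_n$.

**Theorem 4** *Every scalar stationary process satisfies*

$$E\sup_{c\in\mathcal K_n}\Big|\sum_{j\ge0}c_jx_{-j}\Big|^2\le24\,n\,\|x\|^2.$$

For rational filters, a bound with $C_\eta n^{1+\eta}$ in place of $24n$, for any $\eta>0$, can be deduced from the variational Carleson theorem [15]. Our proof is elementary. It uses the linearization method of Kolmogorov, Seliverstov and Plessner [24, Ch. XIII], Calderón's transference argument [4], and the following form of one half of Peller's trace class criterion [16].

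**Lemma 3.1** If $\|\Gamma_c\|_1<\infty$, there is a nonincreasing sequence $\alpha_j\ge0$ with $\sum_j\alpha_j\le6\|\Gamma_c\|_1$ such that $|\sum_ic_{i+j}h_i|\le\alpha_j$ for every $j\ge0$ and every filter $h$ of gain at most one.

*Proof.* The singular value decomposition gives $c_{a+b}=\langle\xi_a,\zeta_b\rangle$, where $\sum|\xi_a|^2=\sum|\zeta_b|^2=\|\Gamma_c\|_1$. For each $l\ge0$,

$$3\sum_{a+b=l}(a+1)(b+1)\int_0^1r^l(1-r)^2dr=1.$$

With $h_i=0$ for $i<0$, it follows that $\sum_ic_{i+j}h_i$ equals

$$3\int_0^1(1-r)^2\sum_{a,b}\big\langle(a+1)r^{a/2}\xi_a,\ (b+1)r^{b/2}\zeta_b\big\rangle\ r^{(a+b)/2}h_{a+b-j}\,dr.$$

The numbers $r^{(a+b)/2}h_{a+b-j}$ form the Hankel matrix of $(\sqrt r z)^jh(\sqrt rz)$, whose norm is at most $r^{j/2}$. Put $X(r)^2=\sum(a+1)^2r^a|\xi_a|^2$, and define $Y$ likewise from $\zeta$. We may take

$$\alpha_j=3\int_0^1(1-r)^2r^{j/2}X(r)Y(r)\,dr.$$

Since $\sum_jr^{j/2}\le2/(1-r)$, we have $\sum\alpha_j\le6\int(1-r)XY$. Finally, $\int(1-r)X^2=\sum\frac{a+1}{a+2}|\xi_a|^2\le\|\Gamma_c\|_1$, and the same holds for $Y$. Apply the Cauchy-Schwarz inequality. ∎

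A scalar filter $G$ of order at most $l$ has Hankel rank at most $l+1$. If its gain is at most one, the choice $h=1$ gives

$$|Gu|\le6(l+1)\,M|u|. \tag{3}$$

*Proof of Theorem 4.* Choose any $c^t\in\mathcal K_n$ for $1\le t\le T$. Define $A:\ell^2(\mathbb Z)\to\mathbb C^T$ by $(Au)_t=\sum_jc^t_ju_{t-j}$. For $j\ge0$, Lemma 3.1 gives

$$|(AA^*)_{t,t-j}|=\Big|\sum_ic^t_{i+j}\overline{c^{\,t-j}_i}\Big|\le\alpha^t_j,$$

where $\alpha^t$ depends on $c^t$ alone. Hence, for $v\in\mathbb C^T$ extended by zero,

$$\langle AA^*v,v\rangle\le2\sum_t|v_t|\sum_{j\ge0}\alpha^t_j|v_{t-j}|\le12n\sum_t|v_t|(M|v|)_t\le24n\sum_t|v_t|^2.$$

Now let $F\subseteq\mathcal K_n$ be finite. Apply this bound to the restriction of $x$ to $[1,T]$, choosing a maximizing $c^t\in F$ at each time. Taking expectations and using stationarity, we get

$$\frac1T\sum_{t=1}^TE\max_{c\in F}\Big|\sum_{j<t}c_jx_{-j}\Big|^2\le24n\|x\|^2.$$

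Each $c\in F$ is summable, so letting $T\to\infty$ proves the result for $F$. By Lemma 3.1, $|\sum c_jx_{-j}|\le6\|\Gamma_c\|_1(M|x|)_0$. The sum is therefore almost surely continuous in $c$ for the trace norm. Let $F$ increase to a countable dense subset of $\mathcal K_n$. ∎

The second result concerns the first-order all-pass filters

$$b_\lambda(z)=\frac{z-\bar\lambda}{1-\lambda z}=-\bar\lambda+\frac{(1-|\lambda|^2)z}{1-\lambda z},\qquad \lambda\in\mathbb D=\{|\lambda|<1\}.$$

It is a quantitative relative of the Wiener-Wintner theorem [23]. The use of spectral measures to bound the entropy of ergodic averages is familiar from Bourgain's work [3].

**Theorem 5** *Let $u$ be a complex stationary process of finite power, and let $0<\tau<1$. There is a partition of $\mathbb D$ into at most $C\tau^{-16}$ sets $\Lambda$, each satisfying*

$$\Big\|\sup_{\lambda,\lambda'\in\Lambda}|b_\lambda u-b_{\lambda'}u|\Big\|\le\tau\|u\|.$$

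*Proof.* Assume $\|u\|=1$, and let $\mu$ be the spectral measure of $u$ for the delay operator. Fix a small $\eta>0$. Using quantiles of $\mu$, partition the circle into $O(\eta^{-2})$ pieces $J$. Each piece is either a point, or an open arc with distinct endpoints and $\mu(J)\le\eta^2$.

The spectral projections give jointly stationary processes $u_J$ with $u=\sum u_J$ and $\|u_J\|^2=\mu(J)$. Pick $\zeta_J\in J$. Let $2\pi a_J(\lambda)$ be the length of $b_\lambda(J)$, so that $\sum_Ja_J(\lambda)=1$. Let $M^*$ be the sum of $M$ and its time reversal. We claim that, almost surely, for all $\lambda$,

$$|(b_\lambda-b_\lambda(\zeta_J))u_J|\le C\,a_J(\lambda)\,M^*|u_J|. \tag{4}$$

By continuity it suffices to treat a fixed $\lambda$. If $J$ is a point, the left side vanishes. If $a_J\ge1/4$, use (3).

Otherwise, let $\beta$ be the midpoint of the arc $b_\lambda(J)$, and put $\rho=\tan(\pi a_J/2)$. Let $\sigma$ be the disc automorphism with boundary values

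$$\sigma(e^{i\psi})=\exp\big(2i\arctan(\rho\tan(\psi/2))\big).$$

Then $b_\lambda=\beta\,\sigma\circ B$, where $B$ is a disc automorphism taking $J$ onto the arc $|\psi|<\pi/2$. Fix a smooth function $\chi$ equal to one on that arc and to zero for $|\psi|\ge3\pi/4$.

The function $h=\chi\cdot(\beta\sigma-b_\lambda(\zeta_J))$ has $C^3$ norm $O(a_J)$. Indeed, $|\beta-b_\lambda(\zeta_J)|\le\pi a_J$, and on the support of $\chi$ the function $\sigma-1$ is smooth in $(\rho,\psi)$ and vanishes at $\rho=0$. Thus $|\hat h(l)|\le Ca_J(1+|l|)^{-3}$.

On $J$, which carries the spectrum of $u_J$, we have $b_\lambda-b_\lambda(\zeta_J)=\sum_{l\in\mathbb Z}\hat h(l)B^l$. By (3) and its time reversal, $|B^lu_J|\le6(|l|+1)M^*|u_J|$. Summation gives (4).

Now place $\lambda$ and $\lambda'$ in the same set if they have the same family $\mathcal J=\{J:a_J>\eta\}$ and if, for every $J$, the numbers $b_\lambda(\zeta_J)$ and $b_{\lambda'}(\zeta_J)$ lie in the same square of a grid of mesh $\eta^2$.

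The function $a_J$ is the harmonic measure of $J$ at $\bar\lambda$, so its level curves are circular arcs. The real and imaginary parts of $b_\lambda(\zeta_J)$ are ratios of quadratics. The partition is therefore determined by the signs of $O(\eta^{-4})$ quadratic polynomials in two real variables. It has $O(\eta^{-8})$ members [18].

Within one member, (4) and the Cauchy-Schwarz inequality bound $|b_\lambda u-b_{\lambda'}u|$ by a constant times

$$\eta^2\sum_J|u_J|+\Big(\sum_{J\in\mathcal J}(M^*|u_J|)^2\Big)^{1/2}+\sqrt\eta\,\Big(\sum_{J\notin\mathcal J}(M^*|u_J|)^2\Big)^{1/2}.$$

The first term has norm $O(\eta)$, since $\sum\|u_J\|=O(1/\eta)$. The family $\mathcal J$ consists of fewer than $1/\eta$ arcs, of total spectral mass at most $\eta$. By (2), the other two terms thus have norm $O(\sqrt\eta)$. Take $\eta=\tau^2/C$. ∎

## 4 Proof of Main Result

We will partition the networks into $2^{O(H)}$ cells so that, on a typical input, all networks in a cell give nearly the same output. We first factor the filter into first-order sections. We then construct a norm in which the loop is a contraction and the present time has weight bounded below. Finally, we apply Theorem 5 along the fixed-point iteration.

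For $v\in\mathbb C^q$ a unit vector or zero, put $D_{\lambda,v}=I+(b_\lambda-1)vv^*$. This filter is unitary on the circle.

**Fact 4.1** ([1, 20]) Let $G$ be a $p\times p'$ filter of order at most $n$ and gain at most one, and let $q=n+p+p'$. Then $G$ is the restriction to the first $p'$ coordinates of a product

$$\Pi_\theta=VD_{\lambda_n,v_n}\cdots D_{\lambda_1,v_1}.$$

Here $V$ is a constant $p\times q$ contraction, and each $\lambda_i\in\mathbb D$ is zero or the reciprocal of a pole of $G$. If $p=p'=1$, one may take $q=2$. □

To recall the reason, a minimal realization of $G$ can be chosen contractive. Its unitary dilation exhibits $G$ as a corner of a square inner function of the same order, and Potapov's theorem factors that function. In the scalar case the Fejér-Riesz theorem provides a $2\times2$ inner function.

Take $p'=p+d$, so that $q\le2N$. Let $\Theta$ be the set of all parameters $\theta=(V,v_1,\dots,v_n,\lambda_1,\dots,\lambda_n)$. We call $(V,v_1,\dots,v_n)$ the *frame* of $\theta$, and the $\lambda_i$ its *modes*. The distance between frames is the largest norm of a difference of components. For real signals, padded with zeros to dimension $q$, define

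$$\Phi_\theta(w,x)=\varphi\big((1-\kappa)\,\mathrm{Re}\,\Pi_\theta(w,x)\big).$$

Every network in $\mathcal N$ has the form $w=\Phi_\theta(w,x)$, so it suffices to study the corresponding maps $f^k_\theta$.

Each $\lambda\in\mathbb D$ has a unique *rate* $s\in\{1/2,1/4,\dots\}$ with $s<1-|\lambda|\le2s$. For a nonnegative sequence $\omega$, and for $0<a<1$, write

$$|u|_\omega^2=\sum_{j\ge0}\omega_j|u_{-j}|^2,\qquad e_a(j)=a(1-a)^j.$$

If $b\ge a\ge\alpha$ and $b\ge2\alpha$, then

$$(e_a*e_b)(j)\le ab(1-\alpha)^j\sum_{i\ge0}\Big(\frac{1-b}{1-\alpha}\Big)^i\le\frac{2a}{\alpha}\,e_\alpha(j). \tag{5}$$

Exponential weighting is a classical device [8]. The next lemma combines several such weights in such a way that $\omega_0$ is bounded below independently of the rates.

**Lemma 4.2** Given rates $s_1,\dots,s_n$, there is a positive nonincreasing sequence $\omega$, with sum one and $\omega_0\ge(\kappa/2n)^{Cn}$, such that for each $s\in\{s_1,\dots,s_n\}$:

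(a) $|b_\lambda u|^2_\omega\le(1+\kappa/n)|u|^2_\omega$ whenever $\lambda$ has rate $s$;

(b) $\omega*e_{s/2}\le3\omega$.

*Proof.* Put $\eta=\kappa/(17n)$ and $A=512/\eta^3$. List the distinct numbers among $1/2,s_1,\dots,s_n$ as $t_0>\dots>t_\nu$. Let $\omega$ be the normalization of

$$\sum_{l=0}^\nu A^le_{\eta t_l}.$$

This sequence has sum at most $2A^n$ and first entry at least $\eta/2$, which gives the bound on $\omega_0$. Let $\lambda$ have rate $s=t_i$, and consider one component $e_a$, where $a=\eta t_l$.

Suppose that $l\ge i$, so that $a\le\eta s$. By Parseval's identity, the norm of $b_\lambda$ for the weight $e_a$ is at most its maximum modulus on the circle $|z|^2=1/(1-a)$. On this circle $|z|^2-1\le2a$ and $|1-\lambda z|\ge(1-|\lambda|)/2$. Hence

$$|b_\lambda(z)|^2=1+\frac{(1-|\lambda|^2)(|z|^2-1)}{|1-\lambda z|^2}\le1+16\eta.$$

Suppose instead that $l<i$. The coefficients of $b_\lambda+\bar\lambda$ are bounded in modulus by $8e_s$. Jensen's inequality, and (5) with $\alpha=\eta s$, give

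$$|(b_\lambda+\bar\lambda)u|^2_{e_a}\le64|u|^2_{e_a*e_s}\le\frac{128}\eta|u|^2_{e_{\eta s}}.$$

It follows that

$$|b_\lambda u|^2_{e_a}\le(1+\eta)|u|^2_{e_a}+256\,\eta^{-2}|u|^2_{e_{\eta s}}.$$

Since $256\eta^{-2}\sum_{l<i}A^l\le\eta A^i$, adding the components gives the factor $1+17\eta$. This proves (a).

For (b), inequality (5) bounds $e_a*e_{s/2}$ by $2e_a$ when $l\ge i$, and by $\eta^{-1}e_{\eta s}$ when $l<i$. It remains to note that $\eta^{-1}\sum_{l<i}A^l\le A^i$. ∎

Write $[u]=\sqrt{(M|u|^2)_0}$. Every weight of Lemma 4.2 satisfies $|u|_\omega\le[u]$. For stationary $u$, (2) gives $E[u]\le2\|u\|$.

**Lemma 4.3** There is a number $1\le K\le(2n/\kappa)^{Cn}$ with the following property. If $[x]$, $[x']$ and $[v]$ are finite, then $f^\infty_\theta(x)$ exists for all $\theta$, and

$$|f^\infty_\theta(x)-v_0|\le K\,[\Phi_\theta(v,x)-v], \tag{6}$$

$$|f^\infty_\theta(x)-f^\infty_\theta(x')|\le K\,[x-x']. \tag{7}$$

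*Proof.* Choose $\omega$ for the rates of $\theta$. Each nontrivial factor of $\Pi_\theta$ applies $b_{\lambda_i}$ in one direction and fixes the orthogonal complement. So $\Phi_\theta$ is Lipschitz for $|\cdot|_\omega$, with constant

$$(1-\kappa)(1+\kappa/n)^{n/2}\le1-\kappa/2.$$

Therefore $\Phi_\theta(\cdot,x)$ has a unique fixed point $w$ of finite norm. It depends $(2/\kappa)$-Lipschitz continuously on $x$, and it satisfies $|w-v|_\omega\le(2/\kappa)|\Phi_\theta(v,x)-v|_\omega$.

For the input $x^{[k]}$, this fixed point is the solution used to define $f^k_\theta$. Since $|x-x^{[k]}|_\omega\to0$, we get $f^k_\theta(x)\to w_0$. Both inequalities follow from $|u_0|\le\omega_0^{-1/2}|u|_\omega$. ∎

A compact set of parameters involves finitely many weights, so the convergence is locally uniform in $\theta$. The outputs are thus continuous in $\theta$, and the suprema below are measurable.

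**Lemma 4.4** Fix a frame, a number $0<\tau<1$, and a stationary $\mathbb C^q$-valued process $u$ of finite power. There is a partition of $\mathbb D^n$ into at most $(C/\tau)^{16n}$ sets with the following property. For each set there is a $\hat\theta$, with the fixed frame and with modes in the set, such that

$$\Big\|\sup_\theta|\Pi_\theta u-\Pi_{\hat\theta}u|\Big\|\le Cn^2q^2\tau\|u\|.$$

The supremum is over all $\theta$ with modes in the set and frame within $\tau$ of the fixed one.

*Proof.* Let the fixed frame be $(\hat V,\hat v_1,\dots,\hat v_n)$, and put $u^0=u$. We partition the modes successively. Once the first $i-1$ sets have been chosen, apply Theorem 5 to $\hat v_i^*u^{i-1}$. In each resulting set choose $\hat\lambda_i$, and put $\hat D_i=D_{\hat\lambda_i,\hat v_i}$ and $u^i=\hat D_iu^{i-1}$. Then $\|u^i\|=\|u\|$.

With $D_i=D_{\lambda_i,v_i}$, we have

$$(D_i-\hat D_i)u^{i-1}=(b_{\lambda_i}-1)(v_iv_i^*-\hat v_i\hat v_i^*)u^{i-1}+\hat v_i(b_{\lambda_i}-b_{\hat\lambda_i})(\hat v_i^*u^{i-1}).$$

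By (2), (3) and Theorem 5, this is dominated in modulus, for all the relevant $\theta$, by one stationary process $r^i$ with $\|r^i\|\le C\tau\|u\|$. Also,

$$\Pi_\theta u-\Pi_{\hat\theta}u=(V-\hat V)u^n+\sum_{i=1}^nVD_n\cdots D_{i+1}(D_i-\hat D_i)u^{i-1}. \tag{8}$$

Each entry of $D_n\cdots D_{i+1}$ has order at most $n$ and gain at most one. By (3), the $i$th summand is at most $6(n+1)q^2Mr^i$ in modulus. Now apply (2). ∎

For $S\subseteq\Theta$, write $\mathrm{osc}^k_S(x)=\sup_{\theta,\theta'\in S}|f^k_\theta(x)-f^k_{\theta'}(x)|$.

**Lemma 4.5** For every stationary $x$ with $\|x\|\le R$, there is a partition of $\Theta$ into $2^{O(H)}$ cells $S$, each with $E\,\mathrm{osc}^\infty_S(x)\le\varepsilon$.

*Proof.* The frames lie in the unit ball of a normed space of real dimension at most $4N^2$. Divide them into at most $(C/\tau)^{4N^2}$ classes of diameter at most $\tau$, and fix one frame in each. These classes define the cells of stage zero, to which we attach the process $w^0=0$.

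Given a cell of stage $l$ and its process $w^l$, subdivide the cell by applying Lemma 4.4 to $u=(w^l,x)$. Attach the process $w^{l+1}=\Phi_{\hat\theta}(w^l,x)$ to each nonempty subcell. All these processes are jointly stationary with $x$, and induction gives $\|w^l\|+R\le R/\kappa$. On each subcell, therefore,

$$\Big\|\sup_\theta|\Phi_\theta(w^l,x)-w^{l+1}|\Big\|\le\beta,\qquad\text{where }\beta=Cn^2q^2\tau R/\kappa.$$

Consider a cell $S$ of stage $T+1$, with the processes $w^0,\dots,w^{T+1}$ attached to it and its ancestors. For any one $\theta\in S$, the map $\Phi_\theta$ contracts $\|\cdot\|$ by the factor $1-\kappa$. Hence

$$\|w^{l+1}-w^l\|\le(1-\kappa)\|w^l-w^{l-1}\|+2\beta,\qquad\|w^1-w^0\|\le R.$$

So the stationary process $r=\sup_{\theta\in S}|\Phi_\theta(w^T,x)-w^T|$ satisfies

$$\|r\|\le(1-\kappa)^TR+3\beta/\kappa.$$

By (6) with $v=w^T$, we have $\mathrm{osc}^\infty_S(x)\le2K[r]$, whose expectation is at most $4K\|r\|$. This is at most $\varepsilon$ for some $T=O(L/\kappa)$ and $\log(1/\tau)=O(L)$. The logarithm of the number of cells is at most

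$$\big(4N^2+16n(T+1)\big)\log(C/\tau)=O(H).\qquad∎$$

A truncated input is not stationary. We compare it with a stationary input which is switched on and off periodically.

**Lemma 4.6** Lemma 4.5 also holds for $\mathrm{osc}^k_S$, for each finite $k$, with constants independent of $k$.

*Proof.* Put $Q=\lceil(12KR/\varepsilon)^2\rceil$ and $P=4Qk$. Let $\chi_t$ be one if $t\bmod P\in\{1,\dots,2k\}$, and zero otherwise. Let $U$ be uniform on $\{0,\dots,P-1\}$ and independent of $x$. The process $\tilde x_t=\chi_{t+U}x_t$ is stationary, with $\|\tilde x\|\le R$. Apply Lemma 4.5 to $\tilde x$ with accuracy $\varepsilon/(8Q^2)$. This changes $L$ and $H$ by constant factors only.

The event $\mathcal E=\{k\le U\le k+k/Q\}$ has probability at least $1/(4Q^2)$. On $\mathcal E$, the past of $\tilde x-x^{[k]}$ is supported on the following lags:

- at most $k/Q$ lags, all at least $k$;
- for each $l\ge1$, a block of $2k$ lags, all at least $lP/2$, consecutive blocks being translates by $P$.

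Let $Z_0,Z_1,\dots$ be the sums of $|x|^2$ over these sets. Then

$$[\tilde x-x^{[k]}]^2\le\frac{Z_0}k+\frac2P\sup_{l\ge1}\frac{Z_1+\dots+Z_l}{l}.$$

Given $U$, the mean of $Z_0$ is at most $kR^2/Q$, and $(Z_l)_{l\ge1}$ is stationary with mean at most $2kR^2$. By (2), the conditional expectation of $[\tilde x-x^{[k]}]$ given $\mathcal E$ is at most $3R/\sqrt Q$.

Since $x$ is independent of $\mathcal E$, inequality (7) gives

$$E\,\mathrm{osc}^k_S(x)\le4Q^2\,E\,\mathrm{osc}^\infty_S(\tilde x)+\frac{6KR}{\sqrt Q}\le\varepsilon.\qquad∎$$

*Proof of Theorem 1.* Take the partition of Lemma 4.5 or 4.6, with accuracy $\varepsilon/2$. For each cell $S$, consider the infimum and the supremum of $\ell(f^k_\theta(x),y)$ over $\theta\in S$. These two functions take values in $[0,1]$, and their expectations differ by at most $\varepsilon/2$.

By Hoeffding's inequality, all $2^{O(H)}$ such functions have empirical means within $\varepsilon/2$ of their expectations, with probability at least $1-\delta$. This proves the uniform estimate. Approximate minimization of the empirical error then gives the bound on $m(\varepsilon)$. ∎

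The partition depends on the input distribution, but the learning rule does not use it.

## 5 Tight Bounds for Recurrent Perceptrons

*Proof of Theorem 2(a).* For $k=\infty$, let $\mathcal C$ be the set of real sequences in $\mathcal K_n$. For finite $k$, extend vectors by zero and let

$$\mathcal C=\{c'+c'':\ c',c''\in\mathbb R^k,\ c'\in\mathcal K_n,\ |c''|^2\le n/k\}.$$

The constraints on the gain, the trace norm and the Euclidean norm all have standard semidefinite descriptions of size $O(k)$.

This set contains the truncation of each $c\in\mathcal P_n$. Indeed, take $c'_j=(1-j/k)c_j$ and $c''_j=(j/k)c_j$ for $j<k$. Then $c'$ is the average of the sequences $(e^{ij\psi}c_j)_j\in\mathcal K_n$ against the Fejér kernel, so $c'\in\mathcal K_n$. Moreover, $k|c''|^2\le\sum_j(j+1)c_j^2\le n$, because this sum is the squared Hilbert-Schmidt norm of $\Gamma_c$.

Let $x^{(1)},\dots,x^{(m)}$ be the sample inputs, and let $\sigma_i$ be independent random signs. The process $g=m^{-1}\sum\sigma_ix^{(i)}$ is stationary, and $\|g\|\le m^{-1/2}$. Theorem 4 for $c'$, and the Cauchy-Schwarz inequality for $c''$, give

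$$E\sup_{c\in\mathcal C}\sum_jc_jg_{-j}\le(\sqrt{24}+1)\sqrt{n/m}.$$

By symmetrization and contraction [14], the expected supremum over $\mathcal C$ of true minus empirical error is at most twice this quantity, which is less than $11.8\sqrt{n/m}$. A rule that minimizes the empirical error over $\mathcal C$ to within $0.2\sqrt{n/m}$ therefore has expected excess error at most $12\sqrt{n/m}$. ∎

*Proof of Theorem 2(b).* Put $Q=\lfloor(n+1)/2\rfloor$ and $F(\psi)=|Q^{-1}\sum_{j<Q}e^{ij\psi}|^2$. The translates of $F$ by multiples of $2\pi/Q$ sum to one, and $F(0)=1$. For signs $\sigma_a=\sigma_{-a}$ indexed modulo $Q$, define

$$G(e^{i\psi})=e^{i(Q-1)\psi}\sum_{a\bmod Q}\sigma_aF(\psi-2\pi a/Q).$$

This is a real polynomial of degree less than $n$ and gain at most one, so it belongs to $\mathcal P_n$.

Choose $a$ uniformly from $\{0,\dots,\lfloor Q/2\rfloor\}$, and choose an independent uniform phase $\psi$. The process $x_t=\frac12\cos(2\pi at/Q+\psi)$ is stationary, and $(Gx)_0=\sigma_ax_{1-Q}$. Apply Lemma A.1, with $h\ge n/4$ and $b=x_{1-Q}$, for which $E|b|=1/\pi$. ∎

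*Proof of Theorem 2(c).* Represent the members of $\mathcal P_n$ as in Fact 4.1, with $q=2$. The frames now have dimension $O(n)$. Partitioning them and applying Lemma 4.4 once gives $(2n/\varepsilon')^{O(n)}$ cells of expected oscillation at most $\varepsilon'$, for $k=\infty$ and any $0<\varepsilon'<1$.

By Lemma 3.1, inequality (7) holds for $\mathcal P_n$ with $K=6n$. The proof of Lemma 4.6 uses nothing else about the maps, so the same bound holds for finite $k$.

Take $\varepsilon'=\gamma\varepsilon/2$. Suppose that some $c$ in a cell has $\mathrm{Prob}[yf^k_c(x)\le0]>\varepsilon$. By Markov's inequality, with probability at least $\varepsilon/2$ all members of that cell have margin less than $\gamma$ on a random example. So the probability that any member attains margin $\gamma$ on all $m$ examples is at most $e^{-m\varepsilon/2}$. Sum over the cells. ∎

## 6 Nonstationary Inputs

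Without stationarity we must record the rate of each mode, and this is the source of the term $n\log\log k$. Fix rates $s_1,\dots,s_n$ and their weight $\omega$. For any random signal, put $\|u\|_\omega=(E|u|^2_\omega)^{1/2}$. The following lemma takes the place of Theorem 5.

**Lemma 6.1** Let $u$ be scalar with $\|u\|_\omega<\infty$, let $0<\tau<1$, and let $s$ be one of the fixed rates. The points of rate $s$ can be divided into $O(\tau^{-7})$ sets, in each of which $\|b_\lambda u-b_{\lambda'}u\|_\omega\le\tau\|u\|_\omega$.

*Proof.* Assume $\|u\|_\omega=1$, and put $g(\lambda)_t=s\sum_{j\ge1}\lambda^{j-1}u_{t-j}$. For $|\lambda|\le1-s$, the filter coefficients of $g(\lambda)$ and of $sg'(\lambda)$ are bounded by $Ce_{s/2}$. By Jensen's inequality and Lemma 4.2(b), $\|g\|_\omega\le C$ and $\|g'\|_\omega\le C/s$.

Parseval's identity and the same lemma bound the mean of $\|g\|_\omega^2$ on any circle $|\lambda|=r\le1-s$ by

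$$s^2\sum_{j\ge1}(1-s)^{j-1}\|u_{\cdot-j}\|^2_\omega\le Cs.$$

The area integral of $\|g\|_\omega^2$ over the annulus of points of rate $s$ is thus $O(s^2)$.

Among the points of the annulus with $\|g\|_\omega>\tau$, choose a maximal $(\tau s/C)$-separated set. Its points have disjoint neighborhoods in the annulus, of area at least $\tau^2s^2/C$, on which $\|g\|_\omega\ge\tau/2$. So there are $O(\tau^{-4})$ of them. The annulus therefore splits into $O(\tau^{-4})$ sets on which $g$ varies by $O(\tau)$.

Finally, $b_\lambda u=-\bar\lambda u+s^{-1}(1-|\lambda|^2)g(\lambda)$. Fixing $\lambda$ and $s^{-1}(1-|\lambda|^2)\in[1,4]$ to within $\tau$ costs another factor $O(\tau^{-3})$. Rescale $\tau$. ∎

*Proof of the upper bound in Theorem 3.* We bound the covering numbers of $\{f^k_G\}$ in $L^2$ of an arbitrary distribution of inputs with $|x_t|\le R$. We may assume that $x=x^{[k]}$.

First replace $G(z)$ by $G(rz)$, where $1-r=\varepsilon\kappa^2/(2Rk^3)$. On $\ell^2(-k,0]$, the difference of these filters has norm at most $k^2(1-r)$, and $(w,x)$ has norm at most $R\sqrt k/\kappa$. Both networks are contractions with ratio $1-\kappa$, so their outputs differ by at most $\varepsilon/2$.

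All modes now satisfy $|\lambda_i|\le r$. There are at most $(\log(2/(1-r)))^n$ possible lists of rates, and the logarithm of this number is $n\log\log k+O(nL)$.

Fix one list and its weight $\omega$. Repeat the construction of Lemma 4.4 with Lemma 6.1 in place of Theorem 5. All partial products in (8) have norm at most $e^{\kappa/2}\le2$ for this weight. We obtain $(C/\tau)^{7n}$ sets, in each of which every $\theta$ satisfies

$$\|\Pi_\theta u-\Pi_{\hat\theta}u\|_\omega\le Cn\tau\|u\|_\omega.$$

Use these sets to construct cells and signals $w^l$ as in Lemma 4.5. The contraction ratio is now $1-\kappa/2$, so $\|w^l\|_\omega+R\le2R/\kappa$. If $\theta$ lies in the cell attached to $w^{l+1}$, its solution $w_\theta$ satisfies

$$\|w_\theta-w^{l+1}\|_\omega\le(1-\kappa/2)\|w_\theta-w^l\|_\omega+Cn\tau R/\kappa.$$

For some $T=O(L/\kappa)$ and $\log(1/\tau)=O(L)$, this gives $\|w_\theta-w^T\|_\omega\le\varepsilon\sqrt{\omega_0}/2$. Hence $w^T_0$ is within $\varepsilon/2$ of $f^k_\theta$ in $L^2$.

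The logarithm of the $\varepsilon$-covering number is therefore at most $n\log\log k+O(H)$, for every distribution, including empirical ones. For a class of $[0,1]$-valued functions whose empirical $L^1$ covering numbers at radius $\varepsilon/8$ are at most $Z$, a deviation greater than $\varepsilon$ has probability at most $8Ze^{-m\varepsilon^2/128}$ [19, Ch. II]. Applying this to the losses finishes the proof. ∎

*Proof of the lower bound in Theorem 3.* We use the axis-shattering idea of [7], with widely separated time constants as the parameter values. Let $r$ be the largest integer with $10^{2r+1}\le k$. For $1\le a\le r$, put $s_a=100^{-a}$ and $I_a=[10^{2a-1},10^{2a+1})$.

The probability sequence $e_{s_a}$ has mass at least $0.9-e^{-10}>3/4$ on $I_a$. The matrix of the masses $e_{s_a}(I_{a'})$ is thus diagonally dominant, and its inverse has norm at most 2 on $\ell^\infty$. Consequently, the $r$ numbers $\sum_{j<k}e_{s_a}(j)x_{-j}$ can be given any values in $[-1/2,1/2]$ by an input with $|x_t|\le1$.

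Split the first $n2^\nu$ indices into $n$ consecutive groups, where $\nu=\lfloor\log(r/n)\rfloor$. Label the indices of each group by the vectors in $\{-1,1\}^\nu$. For each $i\le n$ and $j\le\nu$, choose an input $x^{i,j}$ whose response at an index in group $i$ is $(-1)^i/2$ times the $j$th entry of its label. Let its response at all other indices be zero.

For one index $a_i$ in each group, consider

$$G_0=\frac1{16}\sum_{i=1}^n(-1)^iE_{s_{a_i}},\qquad E_s(z)=\frac s{1-(1-s)z}.$$

For fixed $|z|<1$, the curve $s\mapsto E_s(z)$ is a circular arc or segment in the unit disc, so its length is at most $2\pi$. Pairing consecutive terms shows that $G_0$ has gain at most $(1+2\pi)/16<1/2$. Hence $(0,G_0)\in\mathcal N$.

Its output on $x^{i,j}$ is $1/32$ times the $j$th entry of the label of $a_i$. All sign patterns on these $n\nu$ inputs therefore occur. If $\log k\ge Cn^2$, then $r\ge4n^2$, and so $\nu\ge\frac12\log r\ge(\log\log k)/C$. Apply Lemma A.1 to the uniform distribution on these inputs, with $h=n\nu$ and $b=1/32$. ∎

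## A Appendix: From Sign Patterns to Lower Bounds

The following is an instance of Assouad's method [22].

**Lemma A.1** Let $(x,a,b)$ be random, with $a$ uniform on $h$ values and $|b|\le1/2$. Suppose that for each $\sigma\in\{-1,1\}^h$, a class contains a function with $f(x)=\sigma_ab$ almost surely. Let $\ell(w,y)=\min\{1,|w-y|\}$ and $m\ge h$. Then every learning rule has expected excess error at least $\frac16E|b|\sqrt{h/m}$, for some distribution with this law of $x$.

*Proof.* Put $\beta=\frac13\sqrt{h/m}$. For each $\sigma$, let $y$ be $\sigma_ab$ times an independent sign of mean $\beta$. Since $\ell(w,b)+\ell(w,-b)\ge2|b|$, the conditional error of a prediction $w$ exceeds that of $\sigma_ab$ by at least $\beta\,\ell(w,\sigma_ab)$.

Changing one entry of $\sigma$ changes the law of the sample by at most $3m\beta^2/h=1/3$ in relative entropy. By Pinsker's inequality, the change in total variation is less than $1/2$.

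Fix a test point $(x,a,b)$, and pair each $\sigma$ with the vector obtained by changing its $a$th entry. For each pair, the two expected values of $\ell(w,\sigma_ab)$ add up to at least $|b|$. Averaging over $\sigma$ and the test point gives excess error at least $\beta E|b|/2$. ∎

A learning rule may ignore examples, so the bound for $m=h$ also holds for $m<h$.
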